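\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ord}{\mathrm{O}}
\newcommand{\Ot}{\tilde{\mathrm{O}}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\Cancel}{\textnormal{\textsc{Cancel}}}
\newcommand{\Potential}{\textnormal{\textsc{Potential}}}

\title{Warm-Starting Weighted Matroid Intersection with Primal Predictions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sakaue and Oki (2022) used discrete convex analysis to warm-start weighted matroid intersection with a predicted dual solution. They recommended the dual over the primal because no suitable neighborhood is known to connect the common bases. We show that primal predictions are effective nonetheless. Given any set that differs from an optimal common base in fewer than $k$ elements, with $k$ unknown, our deterministic algorithm finds an optimum with $\Ot(n\sqrt{k}\log W)$ rank queries, where $n$ is the number of elements and $W$ bounds the integer weights. An accurate primal prediction thus gives a nearly linear bound, whereas even an exact dual prediction leaves an arbitrary unweighted instance to be solved. With no prediction, the algorithm makes $\Ot(n\sqrt r\log W)$ queries on rank-$r$ matroids, which improves the $\Ot(nr^{3/4}\log W)$ bound of Tu (2022). If a dual prediction with $\ell_\infty$-error $\mu$ is also available, $\log W$ can be replaced with $\log(\mu+2)$.
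\end{abstract}

\section{Introduction}
When similar instances of an optimization problem are solved repeatedly, the prediction that is easiest to obtain is an earlier solution, such as the matching that was optimal yesterday. The theory of warm-starts for weighted matching and matroid intersection has instead been built on predicted \emph{dual} solutions. Dinitz et al.~\cite{DILMV} began this line of work with the Hungarian method. Sakaue and Oki~\cite{SO22} placed it within discrete convex analysis: the duals of these problems are L-convex, so a dual prediction with $\ell_\infty$-error $\mu$ reduces them to $\Ord(\mu+1)$ unweighted instances.

Section~5 of \cite{SO22} explains this preference. Local search turns proximity into speed when the feasible region is path connected with respect to a neighborhood that can be searched efficiently. The common bases of two matroids form an $\mathrm{M}_2$-convex set, for which no such neighborhood is known. The dual approach has a cost of its own, however. If all weights are zero, the zero vector is an exact dual prediction, and it says nothing about how to find a common base. This leads to the question: \emph{can a predicted primal solution provably accelerate weighted matroid intersection, and by how much?}

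\textbf{Our contribution} is an algorithm whose cost grows only as the \emph{square root} of the primal error. The prediction may be any subset of the ground set, feasible or not. If it is wrong in fewer than $k$ elements, we find optimal primal and dual solutions with $\Ot(n\sqrt k\log W)$ rank queries (Theorem~\ref{thm:main}). Table~\ref{tab} compares this with earlier bounds. For $k=1$, the result says that optimality of a common base can be certified with nearly linearly many queries. At the other extreme, $k$ can always be capped at $r+1$. This gives a worst-case bound of $\Ot(n\sqrt r\log W)$, which improves the best bound we know of for the problem without predictions~\cite{Tu}.

\begin{table}[tb]
\caption{Bounds for weighted matroid intersection (MI) with $n$ elements and rank $r$, and for weighted perfect bipartite matching (BM) with $m$ edges and $2r$ vertices. Here $k\le r+1$ measures the primal error, and $\mu$ is the dual $\ell_\infty$-error.}\label{tab}
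\medskip\centering
\begin{tabular}{llll}\toprule
Problem & Prediction & Complexity & Reference\\\midrule
Weighted MI & None & $\Ot(nr^{3/4}\log W)$ rank queries & \cite{Tu}\\
 & Dual & $\Ord(nr^{1.5}(\mu+1))$ independence queries & \cite{SO22,SO23}\\
 & None & $\Ot(n\sqrt r\log W)$ rank queries & Theorem~\ref{thm:main}\\
 & Primal & $\Ot(n\sqrt k\log W)$ rank queries & Theorem~\ref{thm:main}\\
 & Both & $\Ot(n\sqrt k\log(\mu+2))$ rank queries & Theorem~\ref{thm:both}\\\midrule
Weighted perfect BM & Dual & $\Ord(m\sqrt r(\mu+1))$ time & \cite{SO22,SO23}\\
 & Primal & $\Ot(m\sqrt k\log W)$ time & Section~\ref{sec:matching}\\\bottomrule
\end{tabular}
\end{table}

The algorithm scales the weights and penalizes deviation from the prediction, so that only $\Ord(k)$ can be gained at each scale. Within a scale, each iteration solves a minimum-ratio cycle problem, whose value is some $t\in(0,1]$, and uses the answer twice. Canceling cycles gains at least $1/t$ in the primal, unless $t=1$. Rounding the potentials removes an $\Omega(t)$ fraction of the remaining dual violation. The sums of $1/t$ and of $t$ are therefore both bounded, and the Cauchy--Schwarz inequality gives $\Ot(\sqrt k)$ iterations. To implement an iteration, we detect negative cycles in the exchange graph with $\Ot(n)$ rank queries, although this graph may have $\Theta(nr)$ arcs.

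We then observe that primal predictions are easy to learn, and we return to the choice between primal and dual. The two turn out to be complementary: the primal error controls the work per scale, and the dual error controls the number of scales.

\subsection{Related work}
\paragraph{Algorithms without predictions.}
Scaling algorithms solve weighted matroid intersection with $\Ot(nr^{1.5}\log W)$ independence queries \cite{FZ,SI}, and Ene and Nguyen~\cite{EN} recently obtained $\Ot(nr\log W)$ in expectation. With the stronger rank oracle, Chakrabarty et al.~\cite{CLSSW} solved the unweighted problem with $\Ot(n\sqrt r)$ queries, and Tu~\cite{Tu} solved the weighted problem with $\Ot(nr^{3/4}\log W)$ queries. Tu's main subroutine finds shortest paths with non-negative lengths using $\Ot(n\sqrt r)$ queries. A $(1-\varepsilon)$-approximation can be found with $\Ot(n/\varepsilon)$ rank queries~\cite{HK}. Weighted bipartite matching is solvable in almost linear time via minimum-cost flow~\cite{CKLPPS}, so for large $k$ our matching bound is of interest only as a combinatorial alternative.

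\paragraph{Algorithms with predictions.}
Sakaue and Oki~\cite{SO23} refined their bounds by measuring the distance to the set of all dual optima. Primal warm-starts are known for maximum flow \cite{DMVW,PZ} and for minimizing a single M-convex function~\cite{OS23}, with bounds linear in the $\ell_1$-error. Eberle et al.~\cite{EHLLMS} warm-start unweighted matroid intersection from the solution of an imprecise instance. We are not aware of an earlier bound for weighted matroid intersection in terms of a primal error.

\paragraph{Techniques.}
Alternating between cycle canceling and dual updates goes back to the cancel-and-tighten method of Goldberg and Tarjan~\cite{GT}. Wallacher and Zimmermann~\cite{WZ} canceled minimum-ratio cycles for submodular flows, and our square-root trade-off is in the spirit of Goldberg's shortest-path algorithm~\cite{Gol}. Our rounding step is a shifted version of the rounding lemma of \cite{SO22}. The negative-cycle routine adapts the padded decompositions of Li~\cite{Li} (see also \cite{BNW,HJS}) to graphs given by an oracle.

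\section{Preliminaries}
Let $\M_1$ and $\M_2$ be rank-$r$ matroids on a set $V$ of size $n\ge2$, with rank functions $\rho_1$ and $\rho_2$. As in \cite{SO22}, we assume that they have a common base, and we seek one that maximizes $w(B)=\sum_{v\in B}w(v)$. Here $w\in\Z^V$ and $W=\max\{2,\|w\|_\infty\}$. For a prediction $\hat X\subseteq V$, define
\[
 \eta=\min\{\,|\hat X\sd B^*| : B^*\text{ is an optimal common base}\,\},\qquad k=1+\min\{\eta,r\}.
\]
The algorithm knows neither value. The notation $\Ot(\cdot)$ hides powers of $\log n$ only. Products, absolute values, and roundings of vectors are taken entry by entry. For $B\subseteq V$, the vector $s^B$ is $+1$ on $B$ and $-1$ elsewhere, and $\ones_B$ is the indicator vector of $B$.

\subsection{Exchange graphs and certificates}
We use the following standard facts (see \cite[Chapters 39 and 40]{Sch} and \cite{Edm}).

\begin{proposition}\label{prop:facts}
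Let $B$ be a base of a matroid on $V$, and let $x\in\R^V$. Call a pair $i\in B$, $j\notin B$ exchangeable if $B-i+j$ is a base.
\begin{enumerate}
\item $B$ is a maximum-weight base for $x$ if and only if $x(i)\ge x(j)$ for all exchangeable pairs.
\item The maximum-weight bases for $x$ are the bases of a matroid.
\item If the exchangeable pairs contain exactly one perfect matching between $B\setminus B'$ and $B'\setminus B$, then $B'$ is a base.
\end{enumerate}
\end{proposition}

The \emph{exchange graph} $D(B)$ of a common base $B$ has vertex set $V$. For $i\in B$ and $j\notin B$, it has a \emph{type-1} arc $(i,j)$ if the pair is exchangeable in $\M_1$, and a \emph{type-2} arc $(j,i)$ if it is exchangeable in $\M_2$. Paths and cycles are simple and directed, and we identify a cycle with its vertex set when convenient. A pair $u=(u_1,u_2)$ of vectors in $\R^V$ defines the arc lengths
\[
 \ell_u(i,j)=u_1(i)-u_1(j),\qquad \ell_u(j,i)=u_2(i)-u_2(j).
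\]
Every vertex of a cycle $C$ meets one arc of $C$ of each type, so
\begin{equation}\label{eq:cycle}
 \ell_u(C)=\sum_{v\in C}s^B(v)\,(u_1(v)+u_2(v)).
\end{equation}

We say that $u$ \emph{certifies} $B$ if $\ell_u\ge0$ on all arcs of $D(B)$. Equivalently, $B$ is a maximum-weight base of $\M_h$ for $u_h$, for $h=1,2$. If $u$ certifies some common base, then the common bases it certifies are exactly those maximizing $u_1+u_2$. By Frank's weight-splitting theorem~\cite{Fra}, $p$ is an optimal dual solution in the sense of \cite{SO22} if and only if $(p,w-p)$ certifies a common base.

Replacing $u$ with $(u_1+\pi,u_2-\pi)$ adds $\pi(x)-\pi(y)$ to the length of each arc $(x,y)$. Thus, if there is no negative cycle, shortest-path distances turn $u$ into a certificate with the same sum $u_1+u_2$. Certificates can also be rounded without bias.

\begin{lemma}\label{lem:round}
Let $u$ certify $B$ and have entries in $\frac1b\Z$. For $\xi\in\{0,\frac1b,\dots,\frac{b-1}b\}$, the pair
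\[
R_\xi(u)=(\lfloor u_1+\xi\ones\rfloor,\lceil u_2-\xi\ones\rceil)
\]
certifies $B$. For each $v$, the sum of its two entries at $v$ is the floor or the ceiling of $z=u_1(v)+u_2(v)$, and the average of this sum over $\xi$ is $z$.
\end{lemma}
\begin{proof}
Both roundings are non-decreasing functions, so they preserve the inequalities $u_h(i)\ge u_h(j)$. With $x=u_1(v)$, the sum equals $\lfloor x+\xi\rfloor-\lfloor x-z+\xi\rfloor$, an integer at distance less than one from $z$. Finally, the average of $\lfloor y+\xi\rfloor$ is $y$ for every $y\in\frac1b\Z$.
\end{proof}

\subsection{Two local operations}
Our framework accesses the matroids only through the following operations.
\begin{description}
\item[$\Cancel(B,u)$.] The input $u$ certifies $B$. The output is a common base $B'$, also certified by $u$, with two properties:
\begin{itemize}
\item[(C1)] every cycle of $D(B')$ of $\ell_u$-length zero meets $B\sd B'$;
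\item[(C2)] if $D(B)$ has a cycle of $\ell_u$-length zero, then $B\sd B'$ contains such a cycle.
\end{itemize}
\item[$\Potential(B,u)$.] The input $u$ has entries in $\frac1b\Z$ for some $b\le4n^2$, and $\ell_u\ge-10$ on all arcs of $D(B)$. The operation either reports that $D(B)$ has a negative cycle, or returns a certificate $(u_1+\pi,u_2-\pi)$ of $B$ with $\pi\in\frac1b\Z^V$ and $\|\pi\|_\infty\le10n$.
\end{description}

\section{Primal framework and its applications}
For now, suppose that the prediction has been converted into a common base $B^\circ$ and that both operations are available. Algorithm~\ref{alg} is our framework. At scale $\lambda$, it works with the rounded weights plus a reward $3s^{B^\circ}$ for agreeing with $B^\circ$. The vector $\theta$ records how far the current certificate may be from splitting these weights exactly. Each scale lowers all entries of $\theta$ from $6$ to $1$.

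\begin{algorithm}[tb]
\caption{Cancel-and-round method started from a common base $B^\circ$}\label{alg}
\begin{algorithmic}[1]
\State $B\gets B^\circ$, \ $u\gets(0,0)$
\For{$\lambda=2^{\lceil\log_2W\rceil},\,2^{\lceil\log_2W\rceil-1},\dots$, ending with the first value below $1/(5n)$}
 \State $c\gets\lfloor w/\lambda\rfloor+3s^{B^\circ}$, \ $u\gets2u$, \ $\theta\gets6\cdot\ones$
 \While{$F=\{v:\theta(v)>1\}$ is non-empty}
  \State $u_1\gets c+\theta s^B-u_2$\label{s:sat1}
  \State $B\gets\Cancel(B,u)$\label{s:can1}
  \State $u_1\gets c+\theta s^B-u_2$\label{s:sat2}\Comment{Now every cycle has length at least $1$.}
  \State $t\gets\max\{t'\in[0,1]:\ell_u(C)\ge t'|C\cap F|\text{ for all cycles $C$ of }D(B)\}$\label{s:ratio}
  \State $\tilde u\gets\Potential(B,(u_1-t\ones_Fs^B,u_2))$\label{s:pot}
  \State $B\gets\Cancel(B,\tilde u)$\label{s:can2}\Comment{Primal progress.}
  \State $u\gets R_\xi(\tilde u)$, \ $\theta\gets|c-u_1-u_2|$, with $\xi$ minimizing the new $\theta(V)$\label{s:round}\Comment{Dual progress.}
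 \EndWhile
\EndFor
\State \Return $B$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:framework}
Let $B^*$ be any optimal common base, and let $k^\circ=|B^\circ\sd B^*|$. Algorithm~\ref{alg} returns an optimal common base after a total of
\[
 \Ord\bigl((\sqrt{k^\circ\log n}+\log n)\log(nW)\bigr)
\]
iterations of the while loop. Each iteration takes two calls to $\Cancel$, $\Ord(\log n)$ calls to $\Potential$, and $\Ot(n)$ arithmetic operations. One more call to $\Potential$ yields an integral optimal dual solution.
\end{theorem}

The core of the proof is the analysis of a single scale.

\begin{lemma}\label{lem:scale}
Suppose that the following condition holds when the while loop starts:
\begin{equation}\label{eq:inv}
 u\text{ is integral and certifies }B,\qquad |c-u_1-u_2|\le\theta,\qquad\theta\in\{1,\dots,6\}^V.
\end{equation}
Then \eqref{eq:inv} holds after every iteration. The loop stops after $\Ord(\sqrt{\Gamma\log n}+\log n)$ iterations, where $\Gamma$ is the total increase of $c(B)$ during the loop.
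\end{lemma}
\begin{proof}
We first note what a call to $\Cancel$ gains. Suppose that its certificate has sum $c+\theta's^B$ with $\theta'\ge\ones$. The input $B$ and the output $B'$ both maximize this sum, so
\begin{equation}\label{eq:gain}
 c(B')-c(B)=\theta'(B\sd B')\ge|B\sd B'|.
\end{equation}
This applies to Step~\ref{s:can1} with $\theta'=\theta$, and to Step~\ref{s:can2} with $\theta'=\theta-t\ones_F$. In particular, $c(B)$ never decreases.

\emph{Zero cycles disappear.} By \eqref{eq:inv}, Step~\ref{s:sat1} can only raise $u_1$ on $B$ and lower it outside $B$, so $u$ still certifies $B$. Let $Y$ be the set of elements exchanged in Step~\ref{s:can1}. For the new $B$, Step~\ref{s:sat2} adds $2\theta(v)s^B(v)$ to $u_1(v)$ for each $v\in Y$. This shortens no arc, and by \eqref{eq:cycle} it lengthens every cycle that meets $Y$. By (C1) and integrality,
\begin{equation}\label{eq:positive}
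 \ell_u(C)\ge1\quad\text{for every cycle $C$ of $D(B)$ after Step~\ref{s:sat2}.}
\end{equation}
Hence $t$ is a positive fraction with denominator $b\le n$. Under the pair passed to $\Potential$, a cycle $C$ has length $\ell_u(C)-t|C\cap F|\ge0$. So Step~\ref{s:pot} succeeds, and $\tilde u_1+\tilde u_2=c+(\theta-t\ones_F)s^B$.

\emph{Primal progress.} If $t<1$, then some cycle has $\ell_{\tilde u}$-length zero, by the maximality of $t$. By (C2), Step~\ref{s:can2} exchanges all elements of such a cycle $C$. From \eqref{eq:positive} we get $t|C\cap F|=\ell_u(C)\ge1$. By \eqref{eq:gain}, $c(B)$ increases by at least $1/t$.

\emph{Dual progress.} By Lemma~\ref{lem:round}, the pair $R_\xi(\tilde u)$ certifies the base obtained in Step~\ref{s:can2}. The lemma also shows that $\theta(v)$ is unchanged for $v\notin F$. For $v\in F$, it shows that $\theta(v)$ drops by one for a fraction $t$ of the values of $\xi$, and is unchanged for the others. So \eqref{eq:inv} is restored, and $\Phi=\sum_v(\theta(v)-1)$ drops by at least $t|F|\ge t\Phi/5$.

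\emph{Counting.} The integer $\Phi$ decreases in every iteration, so the loop stops. Let $t_1,\dots,t_N$ be the values of $t$. We have $\Phi\le5n$ initially and $\Phi\ge1$ before the last iteration. Therefore
\[
 S:=\sum_i t_i\le5\ln(5n)+1,\qquad\text{while}\qquad\sum_{i:\,t_i<1}\frac1{t_i}\le\Gamma .
\]
At most $S$ iterations have $t_i=1$. By the Cauchy--Schwarz inequality, at most $\sqrt{S\Gamma}$ have $t_i<1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:framework}]
At the first scale, $u=(0,0)$ and $\|c\|_\infty\le4$, so \eqref{eq:inv} holds. Each scale ends with $\|c-u_1-u_2\|_\infty\le1$, and the next weight vector $c'$ satisfies $\|c'-2c\|_\infty\le4$. Hence \eqref{eq:inv} holds again after $u$ is doubled.

At the end of scale $\lambda$, the base $B$ maximizes $u_1+u_2$, which is within $\ell_\infty$-distance $2$ of $w/\lambda+3s^{B^\circ}$. Every base $B'$ satisfies $s^{B^\circ}(B')=r-|B'\sd B^\circ|$. Writing $d=|B\sd B^\circ|$ and comparing $B$ with $B^*$, we obtain
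\[
 0\le\frac{w(B)-w(B^*)}\lambda+3(k^\circ-d)+2(k^\circ+d),
\]
that is,
\begin{equation}\label{eq:prox}
 \frac{w(B^*)-w(B)}\lambda+|B\sd B^\circ|\le5k^\circ .
\end{equation}
At the last scale, this gives $w(B^*)-w(B)\le5n\lambda<1$, so $B$ is optimal.

By \eqref{eq:prox}, the bases at the start and at the end of a scale differ in at most $10k^\circ$ elements. The first of them maximizes a vector within $\ell_\infty$-distance $6$ of $c$. Thus $\Gamma\le60k^\circ$, and Lemma~\ref{lem:scale} gives the bound on the number of iterations.

For Step~\ref{s:ratio}, one call to $\Potential$ tests a value $t'$, and all arc lengths in this call are at least $-2$. Bisection with $\Ord(\log n)$ tests confines $t$ to an interval shorter than $1/n^2$. This interval contains only one fraction with denominator at most $n$, which continued fractions recover. For Step~\ref{s:round}, the values of $\xi$ that lower $\theta(v)$ form a cyclic interval, so prefix sums find the best $\xi$. A scale has at most $5n$ iterations, each changing the entries of $u$ by $\Ord(n)$, so all numbers have $\Ord(\log(nW))$ bits.

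Finally, consider $u'=(w/\lambda-u_2,u_2)$ after the last scale. It is integral, and $\|u_1'-u_1\|_\infty\le5$. By \eqref{eq:cycle}, every cycle length under $u'$ is a multiple of $1/\lambda$ and is at least $-5n>-1/\lambda$, so it is non-negative. Multiplying $\Potential(B,u')$ by $\lambda$ and rounding by Lemma~\ref{lem:round} gives an integral certificate with sum $w$.
\end{proof}

\subsection{Weighted matroid intersection}
We now implement the framework with rank oracles.

\begin{theorem}\label{thm:main}
Given any $\hat X\subseteq V$, a deterministic algorithm finds an optimal common base and an optimal dual solution with $\Ot(n\sqrt k\log W)$ rank queries. If a query takes time $\tau$, it runs in $\Ot((\tau+n)\,n\sqrt k\log W)$ time.
\end{theorem}

\paragraph{Initial solution.}
We avoid projecting $\hat X$ onto the common bases by adding dummy elements. Let $I_1$ be a maximal subset of $\hat X$ independent in $\M_1$, and let $I$ be a maximal subset of $I_1$ independent in $\M_2$. These take $\Ord(n)$ queries to find. Let $Z$ be a set of $r-|I|$ new elements, each of weight $-2rW$.

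\begin{lemma}\label{lem:init}
Extend $\M_1$ and $\M_2$ to rank-$r$ matroids on $V\cup Z$ in any way that makes $B^\circ=I\cup Z$ a common base. Then the optimal common bases are unchanged, and one of them differs from $B^\circ$ in at most $\min\{6\eta,2r\}$ elements.
\end{lemma}
\begin{proof}
A base that meets $Z$ has weight less than $-rW$, so it is not optimal. Let $B^*$ attain $\eta$. Since subsets of $B^*$ are independent in both matroids, each of the two steps discards at most $|\hat X\setminus B^*|\le\eta$ elements. Hence $|I\sd B^*|\le3\eta$ and $|Z|\le|B^*\setminus I|\le3\eta$. The bound $2r$ holds for any two bases.
\end{proof}

We use the standard extensions with rank functions $X\mapsto\min\{r,\rho_h(X\cap V)+|X\cap Z|\}$. The ground set at most doubles, and $W$ grows by a factor of at most $2r$. A certificate of an optimal base remains one when restricted to $V$.

\paragraph{Local operations.}
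A \emph{neighbor query} to a directed graph specifies a vertex $v$, a vertex set $S$, and a direction. It returns an out-neighbor (or in-neighbor) of $v$ in $S$, or reports that there is none. In $D(B)$, it costs $\Ord(\log n)$ rank queries~\cite{CLSSW,Ngu}. Indeed, $i\in B$ is exchangeable in $\M_h$ with some element of $S\subseteq V\setminus B$ if and only if $\rho_h((B-i)\cup S)=r$. Likewise, $j\notin B$ is exchangeable with some element of $S\subseteq B$ if and only if $(B\setminus S)+j$ is independent. Binary search then finds the element. The next two lemmas are proved in Appendices~\ref{app:cancel} and~\ref{app:potential}.

\begin{lemma}\label{lem:cancel}
$\Cancel$ can be implemented with $\Ord(n\log n)$ neighbor queries to exchange graphs.
\end{lemma}

\begin{lemma}\label{lem:potential}
Let $D$ be a loopless directed graph on $n$ vertices, given by neighbor queries. Let $\ell$ be a known integer function on ordered pairs of vertices, with $\ell\ge-N$ on the arcs of $D$ and $N=n^{\Ord(1)}$. With $\Ot(n)$ neighbor queries, we can deterministically either conclude that $D$ has a negative cycle, or compute
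\[
\pi(v)=\min\{\ell(P):P\text{ is a path of $D$ ending at }v\}\quad\text{for every $v$.}
\]
\end{lemma}

Here a single vertex counts as a path of length zero. Applying Lemma~\ref{lem:potential} to $b\ell_u$ and dividing by $b$ implements $\Potential$. Both procedures spend $\Ot(n)$ time per query on forming and sorting sets. Thus an iteration of Algorithm~\ref{alg} takes $\Ot(n)$ rank queries and $\Ot(n^2)$ further time. Since $k^\circ\le6k$ by Lemma~\ref{lem:init}, Theorem~\ref{thm:main} follows from Theorem~\ref{thm:framework}.

\subsection{Weighted perfect bipartite matching}\label{sec:matching}
Here $V$ is the set of $m$ edges, and $\M_1$ and $\M_2$ are the partition matroids of the two sides.

\paragraph{Initial solution.}
The set $I$ above is a matching and is found in $\Ord(m)$ time. We let $Z$ consist of new edges that pair up the uncovered vertices, and apply Lemma~\ref{lem:init}.

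\paragraph{Local operations.}
Each $j\notin B$ has exactly one in-neighbor and one out-neighbor, so $D(B)$ has $\Ord(m)$ arcs and can be built explicitly. Shortest paths with integer lengths at least $-m^{\Ord(1)}$ can be computed deterministically in $\Ot(m)$ time \cite[Theorem~1]{Li}. Running this algorithm with a time limit and checking its output implements $\Potential$.

The search of Appendix~\ref{app:cancel} takes $\Ord(m)$ time in this case. An exchange does not alter the arcs among the other elements, so each adjacency list is scanned once. Also, the only vertex of the search path that can be an out-neighbor of its last vertex $i\in B$ is its first vertex. Theorem~\ref{thm:framework} therefore gives a running time of $\Ot(m\sqrt k\log W)$.

\section{Learning predictions}
Our bounds suggest the loss $\delta(X,Y)=\sqrt{|X\sd Y|}$, which is a metric. As Blum and Srinivas~\cite{BS} observed for metric losses in general, reusing the last solution is then optimal up to a factor of two. Consider instances on a common ground set, whose matroids and weights may all differ, and let $B_i$ be an optimal common base of the $i$th instance.

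\begin{proposition}
For any sets $Y_1,\dots,Y_T\subseteq V$, with $B_0=Y_0=\emptyset$, the predictions $\hat X_i=B_{i-1}$ satisfy
\[
 \sum_{i=1}^T\delta(\hat X_i,B_i)\le2\sum_{i=1}^T\delta(Y_i,B_i)+\sum_{i=1}^T\delta(Y_{i-1},Y_i).
\]
If $B_1$ and $B_2$ are i.i.d., then $\mathbb E\,\delta(B_1,B_2)\le2\min_Y\mathbb E\,\delta(Y,B_2)$.
\end{proposition}
\begin{proof}
Apply the triangle inequality along $B_{i-1},Y_{i-1},Y_i,B_i$ for the first claim, and along $B_1,Y,B_2$ for the second.
\end{proof}

Since Theorem~\ref{thm:main} ignores constant factors, one sample is as good, in expectation, as the best fixed prediction for this loss.

\section{Primal predictions, dual predictions, or both}
Neither error bounds the other. If $w=0$, the dual prediction $0$ is exact for all pairs of matroids, while the primal solution can be any $r$-element set. For the converse, let $r$ be even and $V=\Z/2r\Z$. Let the bases of $\M_1$ take one element from each pair $\{2a,2a+1\}$, and those of $\M_2$ one from each pair $\{2a-1,2a\}$. For $\sigma=\pm1$, give weight $\sigma W$ to $2,4,\dots,r$, weight $-\sigma W$ to the other even elements, and weight $0$ to the odd elements. The only common bases are the even and the odd elements, and both are optimal for both signs. An optimal dual solution $p$ must certify both, which forces $p(2a)=p(2a-2)+w(2a)$ and so $p(r)-p(0)=\sigma rW/2$. Every dual prediction thus has error at least $rW/4$ for one of the signs.

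We can, however, benefit from both kinds of prediction at once.

\begin{theorem}\label{thm:both}
Suppose that we are also given $\hat p\in\Z^V$ at an unknown $\ell_\infty$-distance $\mu$ from the set of optimal dual solutions. Then an optimal common base can be found deterministically with $\Ot(n\sqrt k\log(\mu+2))$ rank queries.
\end{theorem}
\begin{proof}
For $x\in\Z^V$ and an integer $G\ge2$, obtain $x^G$ by shrinking to $G$ every larger gap between consecutive distinct values of $x$, and shifting the minimum to zero. For $x(i)\ge x(j)$, either $x^G(i)-x^G(j)=x(i)-x(j)$, or $G\le x^G(i)-x^G(j)<x(i)-x(j)$. This has two consequences:
\begin{itemize}
\item[(a)] if $2\|e\|_\infty<G$, then $x+e$ and $x^G+e$ order the elements in the same way, including ties;
\item[(b)] if $x(i)\ge x(j)-G$, then $(x-x^G)(i)\ge(x-x^G)(j)$.
\end{itemize}
Let $\hat q=w-\hat p$ and $w^G=\hat p^G+\hat q^G$, so that $\|w^G\|_\infty\le2nG$. A \emph{trial} applies Theorem~\ref{thm:main} to $w^G$ and $\hat X$. It accepts the output $B$ if $(\hat p-\hat p^G,\hat q-\hat q^G)$ certifies $B$, which takes $n$ neighbor queries to check. An accepted base maximizes both $w^G$ and $w-w^G$, so it is optimal for $w$.

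Suppose that $G>2\mu$, and let $\hat p+e$ be dual optimal with $\|e\|_\infty=\mu$. By (a), the pairs $(\hat p+e,\hat q-e)$ and $(\hat p^G+e,\hat q^G-e)$ certify the same common bases. Hence $w$ and $w^G$ have the same optima, and the same value of $k$. For any such optimum, $\ell_{(\hat p,\hat q)}\ge-2\mu$ on all arcs, so the trial accepts it by (b).

For each power of two $K\le2(r+1)$, start a thread that performs the trials $G=2,4,16,256,\dots$, squaring $G$ each time. The thread aborts a trial when it exceeds the query bound $\Ot(n\sqrt K\log G)$ that holds when $k\le K$. Interleave these $\Ord(\log n)$ threads. The thread with $k\le K<2k$ accepts no later than at the first $G>2\mu$, and its budgets grow geometrically.
\end{proof}

In the case $k=1$, the dependence on $n$ is optimal up to logarithmic factors.

\begin{proposition}
For $n=2r$, every deterministic algorithm that is correct for all inputs and predictions makes at least $r-1$ rank queries on some instance with $W\le n+1$ and $\eta=0$.
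\end{proposition}
\begin{proof}
Let $V=\{1,\dots,2r\}$, $w(v)=-v$, and $F_a=\{1,\dots,2a\}$. Let $\M_2$ be uniform of rank $r$. Let $\M_1$ be the laminar matroid with constraints $|X\cap F_a|\le a$, so that $\rho_1(X)=\min_{0\le a\le r}(a+|X\setminus F_a|)$. The unique optimum is the set of odd elements, which we give as the prediction. Dropping the constraint with index $a\in\{1,\dots,r-1\}$ gives a matroid whose unique optimum contains $2a$. It changes $\rho_1(X)$ only if $a$ is the unique minimizer in the formula. Thus each query rules out at most one of these $r-1$ alternatives.
\end{proof}

These results qualify the guideline of \cite{SO22}. Path connectivity is one way to exploit a nearby optimum, but it is not the only way. Algorithm~\ref{alg} uses no fixed neighborhood, and it makes the most primal progress on long cycles. The penalty term keeps it near the prediction, by \eqref{eq:prox}, and the L-convex structure of the dual enters through the rounding of certificates.

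\section{Conclusion}
We have shown that a primal prediction with fewer than $k$ errors lets us solve weighted matroid intersection with $\Ot(n\sqrt k\log W)$ rank queries. The same algorithm improves the worst-case bound, and it can exploit a dual prediction as well.

Several limitations remain. We need rank oracles, which are stronger than the independence oracles of \cite{SO22}, and we have not tried to reduce the logarithmic factors. We do not prove that the exponent of $k$ is optimal, although a smaller one would also beat the $\Ot(n^{1.5})$ unweighted bound of \cite{CLSSW} for $r=\Theta(n)$. Finally, we round a linear objective, and rounding the values of an M-convex function can destroy M-convexity. Extending the result to general $\mathrm M_2$-convex functions is left open.

\appendix

\section{Proof of Lemma~\ref{lem:cancel}}\label{app:cancel}
Let $\mathbf N_h$ be the matroid of maximum-weight bases of $\M_h$ for $u_h$. The bases certified by $u$ are the common bases of $\mathbf N_1$ and $\mathbf N_2$. For such a base $B$, let $D_0(B)$ consist of the arcs of $D(B)$ of length zero. This is the exchange graph of $(\mathbf N_1,\mathbf N_2)$. A neighbor query to $D_0(B)$ is a neighbor query to $D(B)$ with $S$ restricted to the pairs of length zero.

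Exchanging a cycle can change many arcs. The following observation identifies arcs that it preserves.
\begin{quote}
$(*)$ Let $B$ and $B\sd C$ be common bases of $\mathbf N_1$ and $\mathbf N_2$, and let $v\notin C$. If $v$ has no in-neighbor in $C$ in $D_0(B)$, then it has the same in-neighbors in $D_0(B)$ and $D_0(B\sd C)$. The same holds for out-neighbors.
\end{quote}
To see this, let $Q$ consist of $v$ and its neighbors in the given direction. If $v\notin B$, then $Q$ is the unique circuit of some $\mathbf N_h$ in $B+v$. Since $Q$ avoids $C$, it is also the unique circuit in $(B\sd C)+v$. If $v\in B$, the same argument applies to the unique cocircuit in $(V\setminus B)+v$.

We perform a depth-first search. Initially all elements are \emph{alive}. We maintain a path $P=(v_1,\dots,v_m)$ of alive vertices in the current graph $D_0(B)$. While some element is alive, we apply the first applicable rule below.
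\begin{enumerate}
\item If $P$ is empty, start it at any alive vertex.
\item If $v_m$ has an out-neighbor $v_a$ on $P$, take the \emph{smallest} such $a$. Let $C=\{v_a,\dots,v_m\}$, set $B\gets B\sd C$, and remove $C$ from $P$ and from the alive set.
\item If $v_m$ has an alive out-neighbor, append it to $P$.
\item Otherwise, remove $v_m$ from $P$ and from the alive set, and call it \emph{dead}.
\end{enumerate}
Each vertex enters and leaves $P$ once, so there are at most $2n$ steps. Each step takes $\Ord(\log n)$ neighbor queries, with binary search used to find $a$.

We claim that $B$ remains a common base of $\mathbf N_1$ and $\mathbf N_2$, that $P$ remains a path, and that there is no arc $(v_j,v_i)$ with $i<j<m$. Only rule~2 needs an argument. Within $C$, the only arc entering $v_a$ is $(v_m,v_a)$, and every arc whose tail is not $v_m$ goes forward along $P$. Consider a perfect matching of $C$ by arcs of one type, and examine its heads in their order on $P$. If $v_a$ is a head, it must be matched with $v_m$; otherwise $v_m$ is not a tail. Each subsequent head $v_i$ must then be matched with $v_{i-1}$, since all earlier tails are taken. So the matching is unique for each type, and $B\sd C$ is a common base by Proposition~\ref{prop:facts}. By the choice of $a$, no arc goes from $C$ to $\{v_1,\dots,v_{a-1}\}$. By $(*)$, these vertices keep their in-neighbors, which proves the claim.

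Let $B'$ be the final base, and let $B$ now denote the input. The exchanged cycles are disjoint, so the elements outside $B\sd B'$ are exactly the dead ones. When a vertex dies, it has no alive out-neighbor. All later cycles consist of vertices that are alive at that time, so by $(*)$ its out-neighbors never change again. Hence every arc of $D_0(B')$ between dead vertices points to the one that died earlier. This proves (C1). If $D_0(B)$ has a cycle, (C1) forces $B'\ne B$, and the first exchanged cycle proves (C2). \qed

\section{Proof of Lemma~\ref{lem:potential}}\label{app:potential}
Until the last paragraph, we assume that $D$ has no negative cycle. The recursion follows Li~\cite{Li}. We give it in full because it must be charged to vertices, and can see arcs only through neighbor queries.

\subsection{Non-negative lengths}
Given non-negative arc lengths and initial labels $\beta$, let $\mathrm{dist}(v)$ be the minimum of $\beta(x)$ plus the length of $P$, over all vertices $x$ and all paths $P$ from $x$ to $v$.

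\begin{lemma}\label{lem:dijkstra}
Let $K=\Ord(\log n)$. The following hold in any induced subgraph $D[X]$ and in its reverse.
\begin{enumerate}
\item If all lengths lie in $\{0,1,2,4,\dots,2^K,\infty\}$, we can list the vertices in order of distance so that each ball $\{v:\mathrm{dist}(v)\le R\}$ is determined after $\Ord(\log n)$ queries per vertex in it.
\item If the lengths are non-negative integers and $\beta\in\{0,\dots,2^K\}^X$, we can compute all distances with $\Ord(|X|\log^2n)$ queries.
\end{enumerate}
\end{lemma}
\begin{proof}
For the first claim, we run Dijkstra's algorithm with a queue of events. Each $x$ with finite $\beta(x)$ has an event with key $\beta(x)$, which lists $x$ if it is still unlisted. When $x$ is listed, we create an event $(x,L)$ with key $\mathrm{dist}(x)+L$ for each of the $K+2$ finite lengths $L$. If $(x,L)$ has the smallest key, we ask for an unlisted out-neighbor $y$ of $x$ such that $(x,y)$ has length $L$. If there is one, we list it at that key and keep the event. Otherwise we discard the event. Every arc of finite length from a listed to an unlisted vertex is represented in the queue, so the distances are correct. Each query lists a vertex or discards an event, which gives the bound.

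For the second claim, we refine approximate distances, as in \cite{KS}. Cap the lengths at $2^K$, round the positive ones down to powers of two, and compute the resulting distances $d$ by the first claim. Then $\mathrm{dist}/2\le d\le\mathrm{dist}$. Add $d(x)-d(y)$ to the original length of each $(x,y)$, and subtract $d$ from $\beta$. Lengths and labels stay non-negative, and the distances become $\mathrm{dist}-d\le\mathrm{dist}/2$. After $K+1$ rounds they are zero, so the sum of the vectors $d$ is the answer.
\end{proof}

\subsection{Covering short paths}
Let $\alpha=1/\lceil\log_2n\rceil$ and $J=\lceil\log_{1+\alpha}n\rceil=\Ord(\log^2n)$. Suppose that each arc has a known \emph{size} $\sigma\in\{1,2,4,\dots\}$. The size of a walk is the sum of the sizes of its arcs.

\begin{lemma}\label{lem:cover}
Let $X\subseteq V$, $1\le d\le4n$, and $\Delta=d/(16J)$. With $\Ord(|X|\log n)$ queries, we can find a list $X_1,\dots,X_m$ of subsets of $X$ such that:
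\begin{enumerate}
\item $\sum_i|X_i|\le(1+2\alpha)|X|$;
\item each $X_i$ is \emph{small}, meaning $|X_i|\le\frac34|X|$, or \emph{central}, meaning that each of its vertices reaches every other by a walk of size at most $d/8$ in $D$;
\item the vertex sequence of every path of size at most $\Delta$ in $D[X]$ splits into consecutive, possibly empty, segments $P_1,\dots,P_m$ with $P_i\subseteq X_i$.
\end{enumerate}
\end{lemma}
\begin{proof}
We define a list $\mathcal L(U)$ for $U\subseteq X$ and return $\mathcal L(X)$. The list $\mathcal L(\emptyset)$ is empty. For $U\ne\emptyset$, pick $v\in U$, and let $O_j$ be the set of vertices reachable from $v$ in $D[U]$ by paths of size at most $j\Delta$. Take the least $j$ with $|O_{j+1}|\le(1+\alpha)|O_j|$, which satisfies $j<J$. Write $O=O_j$ and $O^+=O_{j+1}$. Define $I\subseteq I^+$ in the same way in the reverse graph.

Run the two searches of Lemma~\ref{lem:dijkstra}(1) alternately, one query at a time, treating sizes above $4n$ as infinite. Stop when one of them finishes with $|O^+|\le|X|/2$ or $|I^+|\le|X|/2$, respectively, or else when both have finished. In these three cases, let $\mathcal L(U)$ be
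\[
 (\mathcal L(U\setminus O),\,O^+),\qquad(I^+,\,\mathcal L(U\setminus I)),\qquad(U\setminus O,\ O^+\cap I^+,\ O^+\setminus I),
\]
respectively. The first two cases cost $\Ord(\log n)$ queries per removed vertex, and the third occurs at most once. This gives the query bound.

In the third case, the cardinalities sum to at most $|U|+|O^+\setminus O|+|I^+\setminus I|\le(1+2\alpha)|U|$, so property~1 follows by induction. In that case we also have $|O|,|I|>|X|/4$, so the first and last sets are small. The middle set is central through $v$, since $2J\Delta=d/8$. This proves property~2.

Consider a path of size at most $\Delta$ in $D[U]$. From its first vertex in $O$ onward, it lies in $O^+$. Up to its last vertex in $I$, it lies in $I^+$. In the first two cases, this gives property~3 by induction. In the third case, split the path before its first vertex in $O$, and split the remainder after its last vertex in $I$.
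\end{proof}

\subsection{Halving the negative lengths}
\begin{lemma}\label{lem:halve}
Let $\gamma=n^{\Ord(1)}$ be a positive integer. Suppose that the integer lengths $\ell$ are at least $-2\gamma$ on the arcs and create no negative cycle. With $\Ot(n)$ queries, we can find an integer vector $\varphi\in[-n\gamma,0]^V$ with $\ell(x,y)+\varphi(x)-\varphi(y)\ge-\gamma$ on all arcs.
\end{lemma}
\begin{proof}
Let $\ell'=\ell+\gamma$. For $X\subseteq V$ and $v\in X$, let $\varphi_X(v)\in[-n\gamma,0]$ be the minimum $\ell'$-length of a path in $D[X]$ ending at $v$. Then $\ell'(x,y)+\varphi_X(x)-\varphi_X(y)\ge0$ on the arcs of $D[X]$, so it suffices to compute $\varphi_V$.

Let the size $\sigma(x,y)$ be the least power of two that is at least $\max\{1,\ell(x,y)/\gamma+3\}$. On arcs, $\ell/\gamma+3\le\sigma\le2(\ell/\gamma+3)$. Call a path $P$ \emph{critical} if $\ell'(P)\le0$. If such a path has $h$ arcs, then $\ell(P)\le-h\gamma$, and so $\sigma(P)\le4h$. If a walk $Q$ leads from its end to its start, then $0\le\ell(P)+\ell(Q)\le-h\gamma+\gamma\sigma(Q)$. Hence
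\begin{equation}\label{eq:critical}
 \sigma(P)\le4n\qquad\text{and}\qquad\sigma(P)\le4\sigma(Q).
\end{equation}

We compute $\varphi_X$ by a recursive call $(X,d)$, whose precondition is that all critical paths in $D[X]$ have size at most $d$. By \eqref{eq:critical}, the call $(V,4n)$ satisfies it. If $|X|\le1$ or $d<1$, then $\varphi_X=0$. Otherwise we apply Lemma~\ref{lem:cover} and discard the empty sets. We call $(X_i,d)$ for each small set and $(X_i,d/2)$ for each remaining set. The latter sets are central, so they satisfy the precondition by \eqref{eq:critical}.

To combine the results, start from $\varphi=0$ on $X$ and perform $16J+1$ \emph{sweeps}. A sweep does the following for $i=1,\dots,m$ in order.
\begin{itemize}
\item[(a)] For each $y\in X_i$, replace $\varphi(y)$ with the minimum of $\varphi(y)$ and of $\varphi(x)+\ell'(x,y)$ over its in-neighbors $x\in X$. This takes $\Ord(\log n)$ queries per vertex, by binary search on $X$ sorted by $\varphi(x)+\ell'(x,y)$.
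\item[(b)] For each $y\in X_i$, replace $\varphi(y)$ with the minimum of $\varphi(x)+\ell'(P)$ over all $x\in X_i$ and all paths $P$ from $x$ to $y$ in $D[X_i]$. For this, apply Lemma~\ref{lem:dijkstra}(2) with the lengths $\ell'(x,y)+\varphi_{X_i}(x)-\varphi_{X_i}(y)$ and the labels $\varphi-\varphi_{X_i}+n\gamma$.
\end{itemize}

Each value $\varphi(v)$ is always the $\ell'$-length of a walk in $D[X]$ ending at $v$, so $\varphi\ge\varphi_X$. For the converse, let $P$ attain $\varphi_X(v)$. It is critical, so $\sigma(P)\le d$. Cut it greedily into pieces of size at most $\Delta$, joined by single arcs. Each piece but the last, together with the following arc, has size more than $\Delta$. So there are at most $16J+1$ pieces. Split each piece into segments by Lemma~\ref{lem:cover}(3). The $j$th sweep handles the segments of the $j$th piece in order. The bound ``$\varphi$ is at most the length of the prefix of $P$'' holds initially at the first vertex of $P$. Step (a) carries it into each later segment, and step (b) carries it to the end of each segment. Thus $\varphi=\varphi_X$ at the end.

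Apart from its recursive calls, a call uses $\Ot(|X|)$ queries. The recursion has depth $\Ord(\log n)$, because each child either halves $d$ or has at most $\frac34|X|$ vertices. The sets at any one depth have total cardinality at most $(1+2\alpha)^{\Ord(\log n)}n=\Ord(n)$. The total is therefore $\Ot(n)$ queries.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:potential}]
Start with the lengths $n\ell$ and with the least power of two $\gamma\ge\max\{1,nN\}$. Apply Lemma~\ref{lem:halve}, add $\varphi(x)-\varphi(y)$ to the lengths, halve $\gamma$, and repeat down to $\gamma=1$. The sum $\psi\le0$ of these $\Ord(\log n)$ vectors is polynomially bounded, and $n\ell(x,y)+1+\psi(x)-\psi(y)\ge0$ on all arcs. Apply Lemma~\ref{lem:dijkstra}(2) to these lengths with the labels $-\psi$, and add $\psi(v)$ to the result. This gives the minimum of $n\ell(P)+h(P)$ over the paths $P$ ending at $v$, where $h(P)<n$ is the number of arcs of $P$. Dividing by $n$ and rounding down gives $\pi(v)$.

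For a general graph $D$, run this procedure, and abort it if it exceeds its query or time bound or a required numerical range. If it finishes, check its output $\pi$ with $n$ queries, asking for each $x$ for an out-neighbor in $\{y:\ell(x,y)+\pi(x)-\pi(y)<0\}$. If none is found, $D$ has no negative cycle, and so $\pi$ is correct. If the procedure is aborted or the check fails, then $D$ has a negative cycle.
\end{proof}

\end{document}
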